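# A Short Proof of the Fleming–Tsai Formula for Optimal Exit Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift of a diffusion with small additive noise is controlled so as to keep the process in a bounded region until a fixed time. Fleming and Tsai showed that the exponential decay rate of the least exit probability is the lower value of a differential game, defined as a limit of discrete-time games. We prove this by comparing the diffusion directly with one finite game, using Itô's and Tanaka's formulas and no theory of partial differential equations. We assume a compact control set, a bounded continuous drift, and a uniform exterior sphere condition. The convergence is uniform in the initial state, with error $O(\varepsilon^{1/3})$ when the drift is Lipschitz in the state.

## 1. Introduction

Let $D$ be a bounded open subset of Euclidean space $E^n$, and let $T>0$. Consider the controlled process

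$$d\xi=b(\xi(t),y(t))\,dt+\varepsilon^{1/2}dw,\qquad \xi(0)=x\in D, \tag{1.1}$$

where $w$ is an $n$-dimensional Brownian motion and $y(t)$ lies in a compact set $Y$. A feedback law is a Borel map $\underline y:[0,T]\times E^n\to Y$, applied as $y(t)=\underline y(t,\xi(t))$. With $\tau$ the first time at which $\xi(t)\notin D$, put

$$q^\varepsilon(x)=\inf_{\underline y}P(\tau\le T),\qquad I^\varepsilon(x)=-\varepsilon\log q^\varepsilon(x). \tag{1.2}$$

The theorem of Fleming and Tsai [FT, Theorems 4.1 and 4.2] states that, for $b$ of class $C^1$ and $D$ of class $C^3$,

$$\lim_{\varepsilon\to0}I^\varepsilon(x)=I(x)=\lim_{N\to\infty}V_N(0,x). \tag{1.3}$$

Here $V_N$ is the value of an $N$-step game, and $I$ is called the lower value of the limiting differential game. At each step the maximizer announces a control $y$. The minimizer then chooses the velocity $z$ of the state $\phi$, and pays at the rate

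$$L(\phi,y,z)=\tfrac12|z-b(\phi,y)|^2. \tag{1.4}$$

The minimizer must bring the state out of $D$ by time $T$. The motivation comes from the Ventcel–Freidlin theory [VF], in which $L$ is the cost of making the diffusion follow the velocity $z$.

We prove (1.3) for bounded continuous $b$ and for $D$ satisfying a uniform exterior sphere condition. Theorem 4.2 also gives

$$\sup_D|I^\varepsilon-I|\le C\big(\varepsilon^{1/3}+\omega(\varepsilon^{1/3})\big) \tag{1.5}$$

for small $\varepsilon$, where $\omega$ is the modulus of continuity of $b$ in the state variable.

The proof in [FT] passes through parabolic estimates, penalized problems, stochastic difference games, and several interchanges of limits. The simplest earlier proof known to us is that of Fleming and Souganidis [FS], who used viscosity solutions in the manner of Evans and Ishii [EI]. There one starts from the parabolic equation for $I^\varepsilon$, obtains bounds uniform in $\varepsilon$, and passes to the limit. The limit is identified by uniqueness and representation theorems for the Isaacs equation, with separate attention to the infinite terminal data. The method of Barles and Perthame [BP] avoids gradient bounds in such arguments, but needs a comparison theorem for semicontinuous solutions. Probabilistic treatments of related problems are given in [DK], [BD], and recently in [CF], [CN]. These allow degenerate noise, other criteria, or path dependence, which we do not consider.

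Our argument starts from the fact that a discrete-time game of [FT] has finitely many positions. We attach a paraboloid in $(t,x)$ to each position, with vertex at the height of the value of that position. One step of the game's recursion gives a differential inequality for whichever paraboloid forms the envelope. The exponential of the envelope is then a submartingale or a supermartingale, and stopping it bounds the exit probability. Thus $I^\varepsilon$ is close to the value of every sufficiently fine game, and both limits in (1.3) follow from Cauchy's criterion. We need no regularity of either value function, no dynamic programming for the diffusion, and no large deviation theorem.

The ingredients have clear antecedents. Steering by a nearby position of a model game is the extremal shift of Krasovskii and Subbotin [KS]. Selecting that position by an inf- or sup-convolution of the value is the aiming method of [GS] and [CLS]. See [Ko] for exit-time games and [Av] for extremal shift in stochastic games. Comparing a scheme with its limit through a quadratic penalty goes back to Crandall and Lions [CL], and rescaling by factors near 1 is familiar from comparison proofs for viscosity solutions. The logarithmic transformation is Fleming's [F], and envelopes of finitely many smooth functions are used for rare events in [DW]. Our contribution is to apply these devices to the finite game itself, in a way that also disposes of the lateral and terminal boundaries.

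In §2 we define the games and prove two elementary lemmas. The envelopes are studied in §3, and the main theorems are proved in §4.

## 2. Preliminary Results

The following assumptions are in force throughout.

- $Y$ is a nonempty compact subset of a Euclidean space, and $b:E^n\times Y\to E^n$ is continuous with $|b|\le B$.
- $D$ is bounded and open. For some $R>0$, each point of $\partial D$ lies on the boundary of an open ball of radius $R$ disjoint from $D$.

The second condition holds for bounded domains of class $C^2$, so the setting of [FT] is included. We write

$$d(x)=\operatorname{dist}(x,E^n\setminus D),\qquad \omega(r)=\sup\{|b(x,y)-b(x',y)|:\ x,x'\in\overline D,\ |x-x'|\le r,\ y\in Y\}.$$

Then $\omega(r)\to0$ as $r\to0$. The constants $A,C,C_1,C_2,K$ depend only on $n,D,T,B$.

By a *control* we mean a progressively measurable $Y$-valued process $y(t)$, together with a solution of (1.1) on $[0,T]$, on a filtered probability space for which $w$ is an $(\mathcal F_t)$-Brownian motion. As usual, a feedback law defines a control, unique in law, by Girsanov's theorem [RY, Chap. IX].

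**The games.** A game is specified by a step $\delta=T/N$, nonempty finite sets $Y'\subset Y$ and $Z'\subset E^n$, and a penalty $\chi:D\to[0,\infty]$. A *position* is a pair $\nu=(s,\phi)$ with $s\in\{0,\delta,\dots,T\}$ and $\phi\in E^n$. It is *terminal* if $\phi\notin D$ or $s=T$.

At a nonterminal position the maximizer chooses $y\in Y'$. The minimizer, knowing $y$, chooses $z\in Z'$ and pays $\delta L(\phi,y,z)$. Play moves to $(s+\delta,\phi+\delta z)$. If play ends with $\phi\in D$, the minimizer also pays $\chi(\phi)$. This is a finite game of perfect information, so its value $V\geq 0$ is given by backward induction. Namely, $V(s,\phi)=0$ for $\phi\notin D$, $V(T,\phi)=\chi(\phi)$ for $\phi\in D$, and at nonterminal positions

$$V(s,\phi)=\max_{y\in Y'}\min_{z\in Z'}\big[\delta L(\phi,y,z)+V(s+\delta,\phi+\delta z)\big]. \tag{2.1}$$

We call the game *$\eta$-fine* if the following hold:

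- $\delta\le\eta$;
- every $y\in Y$ is within $\eta$ of $Y'$;
- every $z$ with $|z|\le1/\eta$ is within $\eta$ of $Z'$;
- $\chi(\phi)\ge1/\eta$ whenever $d(\phi)\ge\eta$.

"Sufficiently fine" means $\eta$-fine for small enough $\eta$.

Two families of games occur in [FT]. Let $Y_N$ and $Z_N$ be increasing sequences of finite sets, with unions dense in $Y$ and $E^n$. The value $V_N$ in (1.3) corresponds to $Y'=Y_N$, $Z'=Z_N$, $\chi=+\infty$. The penalized value $W_{N,M,c}$ corresponds to $Y'=Y_N$, $Z'=Z_N\cap\{|z|\le c\}$, $\chi=M\Phi$, where $\Phi\ge\gamma d$ for some $\gamma>0$. For each $\eta$, the first game is $\eta$-fine when $N$ is large, and the second when $N,M,c$ are all large.

The first lemma says that exit from near the boundary is cheap, both in the game and for the diffusion.

**Lemma 2.1.** *There is a constant $C_1$ such that the following hold for each $r\in(0,T]$.*

(a) *In all sufficiently fine games (depending on $r$), $V(s,\phi)\le C_1\big(r+d(\phi)^2/r\big)$ at every position with $s\le T-r$.*

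(b) *Let $\varepsilon\le r/C_1$. For any control and any stopping time $\sigma\le T-r$,*

$$P(\tau\le T\mid\mathcal F_\sigma)\ge e^{-C_1r/\varepsilon}\quad\text{on }\{\xi(\sigma)\in D,\ d(\xi(\sigma))\le2r\}.$$

*Proof.* Put $A=(B+1)(1+R^{-1}\operatorname{diam}D)$. For each $x\in D$ there is a point $\bar x$ with

$$|\bar x-x|\le d(x)+Ar,\qquad \operatorname{dist}(\bar x,D)\ge(B+1)r. \tag{2.2}$$

If $(B+1)r\le R$, take the center of an exterior ball of radius $(B+1)r$ at a boundary point nearest to $x$. Otherwise take any point at distance $\operatorname{diam}D+(B+1)r$ from $x$.

(a) We may suppose $\phi\in D$. Let $\bar x$ correspond to $x=\phi$. The vector $(\bar x-\phi)/r$ has length at most $A+d(\phi)/r$, which is bounded on $D$. So in a sufficiently fine game some $z\in Z'$ is within $\eta\le 1$ of it. Let the minimizer use this $z$ at every step, and put $k=\lfloor r/\delta\rfloor$. For small $\eta$,

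$$|\phi+k\delta z-\bar x|\le\delta|z|+r\eta<r.$$

Hence play ends outside $D$ within $k$ steps. The total payment is at most $\frac r2\big(B+A+1+d(\phi)/r\big)^2$, which gives (a).

(b) Given $\mathcal F_\sigma$, the vector $\zeta=\varepsilon^{1/2}(w(\sigma+r)-w(\sigma))$ is centered Gaussian with covariance $\varepsilon r$ times the identity. Let $\bar x$ correspond to $x=\xi(\sigma)$. The drift contributes at most $Br$ to the displacement over $[\sigma,\sigma+r]$. So $\xi(\sigma+r)\notin D$ whenever $\zeta$ lies in the open ball of radius $r$ about $\bar x-x$. On that ball $|\zeta|\le(A+3)r$. Its probability is therefore at least

$$c_n(r/\varepsilon)^{n/2}\exp\{-(A+3)^2r/(2\varepsilon)\},$$

where $c_n>0$ depends only on $n$. This gives (b) for $C_1$ large. ∎

Taking $r=T$ in (a), we obtain a constant $K$ such that, in all sufficiently fine games,

$$V(0,x)\le K-1\qquad\text{for all }x\in D. \tag{2.3}$$

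**Lemma 2.2.** *Let $X_1,\dots,X_m$ be continuous semimartingales. Let $X=\max_iX_i$, and let $i(t)$ be the least index attaining the maximum at time $t$. Then*

$$X(t)-\sum_i\int_0^t1_{\{i(u)=i\}}\,dX_i(u)$$

*is nondecreasing. With minimum in place of maximum, it is nonincreasing.*

*Proof.* Tanaka's formula [RY, Chap. VI, Theorem 1.2] shows that $\max(U,0)-\int1_{\{U>0\}}dU$ is nondecreasing for any continuous semimartingale $U$. Apply this to $U=X_m-X'$, where $X'=\max_{i<m}X_i$. Since $X=X'+\max(U,0)$, we get

$$dX\ge1_{\{U>0\}}dX_m+1_{\{U\le0\}}dX'.$$

The assertion follows by induction on $m$. For the minimum, change all signs. ∎

## 3. Envelopes of the Discrete-Time Games

Fix $\varepsilon>0$ and set

$$\rho=\varepsilon^{1/3},\qquad \theta=4\rho/T+\omega(\rho),\qquad \lambda=K/\rho^2. \tag{3.1}$$

We take $\varepsilon$ small enough that $\theta\le1/4$. Next fix a sufficiently fine game. The fineness required below depends on $\varepsilon$, but never on the initial state.

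Given an initial state $x_0\in D$, let $\mathcal P$ be the finite set of positions reachable from $(0,x_0)$. This set includes $(0,x_0)$ and the terminal positions reached. List it in some order. Put $v=\min(V,K)$, so that $0\le v\le K$.

We make two constructions at once. The upper signs will bound the exit probability from below, and the lower signs will bound it from above. Write

$$a=1\pm\theta,\qquad \kappa=1\pm2\theta,$$

and for $\nu=(s,\phi)\in\mathcal P$ define

$$f^\pm_\nu(t,x)=v(\nu)\pm\lambda\big(|at-s|^2+|x-\phi|^2\big),\qquad F^+=\min_{\nu}f^+_\nu,\qquad F^-=\max_{\nu}f^-_\nu. \tag{3.2}$$

The first position attaining the minimum or maximum is called the *leading position* $\nu^\pm(t,x)$.

For nonterminal $\nu$, let $y_\nu$ attain the maximum in (2.1). For terminal $\nu$, choose $y_\nu\in Y'$ arbitrarily. Our feedback law plays the optimal move at the leading position:

$$\underline y^*(t,x)=y_{\nu^-(t,x)}. \tag{3.3}$$

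It is Borel because the $f_\nu^-$ are continuous and finite in number.

We work in the following relatively open subsets of $[0,T]\times E^n$:

$$Q^+=\{F^+<K,\ d(x)>2\rho\},\qquad Q^-=\{F^->2C_1\rho\}.$$

The factor $a$ makes the game's clock run slightly fast or slow, which keeps these sets away from the terminal data.

**Lemma 3.1.** *Let $(t,x)\in Q^\pm$ and $\nu=(s,\phi)=\nu^\pm(t,x)$. Then $|x-\phi|<\rho$, $x\in D$, and $\nu$ is nonterminal. On $Q^+$ we also have $v(\nu)=V(\nu)$ and $t<T-\rho$.*

*Proof.* Since $0\le v\le K$, in both cases $\lambda(|at-s|^2+|x-\phi|^2)<K$. Hence $|at-s|<\rho$ and $|x-\phi|<\rho$.

On $Q^+$ it follows that $d(\phi)>\rho$. Also $v(\nu)<K$, so $V(\nu)=v(\nu)<K$. Since $\chi(\phi)\ge K$ in a sufficiently fine game, we must have $s<T$. Moreover $(1+\theta)t<T+\rho\le(1+\theta)(T-\rho)$, because $4\rho/T\le\theta\le1/4$.

On $Q^-$ we have $s<(1-\theta)T+\rho<T-\rho$ and $V(\nu)>2C_1\rho$. Lemma 2.1(a) with $r=\rho$ then forces $d(\phi)>\rho$.

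In both cases $s<T$ and $d(\phi)>\rho>|x-\phi|$, so $\phi$ and $x$ lie in $D$. ∎

For smooth $f$ and $y\in Y$, write

$$\mathcal A^yf=f_t+b(x,y)\cdot f_x+\frac\varepsilon2\Delta_xf-\frac\kappa2|f_x|^2 .$$

The next lemma is the main step.

**Lemma 3.2.** *There is a constant $C_2$ with the following property. Let $(t,x)\in Q^\pm$, $\nu=\nu^\pm(t,x)$ and $f=f_\nu^\pm$. Let $y\in Y$ be arbitrary for the upper sign, and let $y=\underline y^*(t,x)$ for the lower sign. Then*

$$\pm\mathcal A^yf(t,x)\le C_2\theta .$$

*Proof.* Write $\nu=(s,\phi)$, $p_0=\pm2\lambda(at-s)$ and $p=\pm2\lambda(x-\phi)$. Then

$$f_t=ap_0,\qquad f_x=p,\qquad \frac\varepsilon2\Delta_xf=\pm nK\rho,\qquad |p|\le2\lambda\rho .$$

Since $\nu$ is nonterminal, we can play one step $(y',z)$ of the game from it.

- For the upper sign, take $y'\in Y'$ within $\eta$ of $y$. Let $z$ attain the minimum in (2.1) for this $y'$.
- For the lower sign, take $y'=y=y_\nu$. Let $z\in Z'$ be within $\eta$ of $b(\phi,y')-p$. This is possible once $1/\eta\ge B+2\lambda\rho$.

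Let $\nu'=(s+\delta,\phi+\delta z)\in\mathcal P$ and $L=L(\phi,y',z)$. By (2.1), $V(\nu)\ge\delta L+V(\nu')$ in the first case, and $V(\nu)\le\delta L+V(\nu')$ in the second. Both inequalities survive truncation at $K$: the first because $v(\nu)=V(\nu)$, and the second because $L\ge0$. Thus

$$\pm\big[\delta L+v(\nu')-v(\nu)\big]\le0 .$$

On the other hand, $\nu$ is the leading position. So at $(t,x)$,

$$0\le\pm\big[f^\pm_{\nu'}-f^\pm_\nu\big]=\pm\big[v(\nu')-v(\nu)-\delta(p_0+p\cdot z)\big]+\lambda\delta^2(1+|z|^2).$$

Together these give

$$\pm\big[p_0+p\cdot z+L\big]\le\lambda\delta(1+|z|^2). \tag{3.4}$$

Put $b'=b(\phi,y')$ and $u=z-b'+p$. Completing the square gives

$$p\cdot z+L=p\cdot b'-\tfrac12|p|^2+\tfrac12|u|^2 .$$

Also $|z|^2\le2(B+2\lambda\rho)^2+2|u|^2$. Hence (3.4) yields

$$\pm\big[p_0+p\cdot b'-\tfrac12|p|^2\big]\le\lambda\delta\big(1+2(B+2\lambda\rho)^2\big)+\big(2\lambda\delta\mp\tfrac12\big)|u|^2\le\theta \tag{3.5}$$

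in all sufficiently fine games. Indeed, $\lambda$ is fixed and $\delta\le\eta$. The term containing $u$ is nonpositive for the upper sign, and $|u|\le\eta$ for the lower sign.

Now $b$ is uniformly continuous on $\overline D\times Y$, and $\theta>\omega(\rho)$. So in sufficiently fine games $|b(x,y)-b'|\le\theta$, and therefore $|b(x,y)-ab'|\le(B+1)\theta$. Using $\kappa=a\pm\theta$ and (3.5), we find

$$\begin{aligned}\pm\mathcal A^yf&=\pm a\big[p_0+p\cdot b'-\tfrac12|p|^2\big]\pm p\cdot\big(b(x,y)-ab'\big)-\tfrac\theta2|p|^2+nK\rho\\&\le2\theta+\theta\big((B+1)|p|-\tfrac12|p|^2\big)+nK\rho\\&\le\theta\big(2+\tfrac12(B+1)^2+\tfrac14nKT\big).\end{aligned}$$

This proves Lemma 3.2. ∎

For a control with $\xi(0)=x_0$, let $\sigma^\pm$ be the first time at which $(t,\xi(t))\notin Q^\pm$, or $T$ if there is no such time. Put

$$X^\pm(t)=\exp\Big\{-\frac\kappa\varepsilon\big[F^\pm(t,\xi(t))\mp C_2\theta t\big]\Big\}.$$

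**Lemma 3.3.** *For every control, $EX^+(\sigma^+)\ge X^+(0)$. For the feedback law $\underline y^*$, $EX^-(\sigma^-)\le X^-(0)$.*

*Proof.* Define $X_\nu$ like $X^\pm$, with $f^\pm_\nu$ in place of $F^\pm$. Then $X^+=\max_\nu X_\nu$ for the upper sign, and $X^-=\min_\nu X_\nu$ for the lower sign. In each case the first index attaining the extremum is the leading position. By Itô's formula,

$$dX_\nu=-\frac\kappa\varepsilon X_\nu\Big[\big(\mathcal A^{y(t)}f^\pm_\nu\mp C_2\theta\big)\,dt+\varepsilon^{1/2}(f^\pm_\nu)_x\cdot dw\Big].$$

Before time $\sigma^\pm$ the process $\xi$ stays in $D$, so all coefficients are bounded and the stochastic integrals have mean zero. By Lemma 3.2, the drift of the leading $X_\nu$ is nonnegative for the upper sign and nonpositive for the lower sign. Apply Lemma 2.2 and take expectations. ∎

## 4. Main Results

We keep the assumptions of §2, and write $\theta=\theta(\varepsilon)$ for the quantity in (3.1).

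**Theorem 4.1.** *There is a constant $C$ such that, for each sufficiently small $\varepsilon>0$, there exists $\eta>0$ with the following property. For every $\eta$-fine game and every initial state $x_0\in D$:*

(a) *the feedback law $\underline y^*$ satisfies $-\varepsilon\log P(\tau\le T)\ge V(0,x_0)-C\theta$;*

(b) *every control satisfies $-\varepsilon\log P(\tau\le T)\le V(0,x_0)+C\theta$.*

*Proof.* Let $V_0=V(0,x_0)$. By (2.3), $V_0\le K-1$. Taking $\nu=(0,x_0)$ in (3.2) gives

$$F^+(0,x_0)\le V_0\le F^-(0,x_0).$$

(a) Here $\kappa=1-2\theta$. If $\tau\le T$, then $(\tau,\xi(\tau))\notin Q^-$ by Lemma 3.1. On this event, therefore, $F^-(\sigma^-,\xi(\sigma^-))\le2C_1\rho$. By Lemma 3.3,

$$P(\tau\le T)\,e^{-\kappa(2C_1\rho+C_2T\theta)/\varepsilon}\le EX^-(\sigma^-)\le e^{-\kappa V_0/\varepsilon}.$$

Since $V_0\le K$ and $\rho\le T\theta/4$, taking logarithms gives (a).

(b) Here $\kappa=1+2\theta$. Write $\sigma=\sigma^+$. By Lemma 3.1, $\sigma\le T-\rho$. Also $\xi(\sigma)\in D$, since either $\sigma=0$ or $d(\xi(\sigma))\ge2\rho$ by continuity.

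Let $S$ be the event $\{d(\xi(\sigma))\le2\rho\}$. Off $S$ we have $F^+(\sigma,\xi(\sigma))\ge K$, and $F^+\ge0$ everywhere. By Lemma 3.3,

$$e^{-\kappa V_0/\varepsilon}\le EX^+(\sigma)\le e^{\kappa C_2T\theta/\varepsilon}\big[P(S)+e^{-\kappa K/\varepsilon}\big].$$

For small $\varepsilon$ we have $V_0+C_2T\theta\le K-\frac12$ and $e^{-1/(2\varepsilon)}\le\frac12$. Hence

$$P(S)\ge\tfrac12e^{-\kappa(V_0+C_2T\theta)/\varepsilon}.$$

For small $\varepsilon$, Lemma 2.1(b) applies with $r=\rho$ and gives $P(\tau\le T)\ge e^{-C_1\rho/\varepsilon}P(S)$. Thus

$$-\varepsilon\log P(\tau\le T)\le(1+2\theta)(V_0+C_2T\theta)+C_1\rho+\varepsilon\log2\le V_0+C\theta .$$

This proves Theorem 4.1. ∎

**Theorem 4.2.** *There is a bounded function $I$ on $D$ with the following properties.*

(a) *The values $V(0,\cdot)$ of $\eta$-fine games converge to $I$ as $\eta\to0$, uniformly on $D$ and over all such games. In particular,*

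$$I=\lim_{N\to\infty}V_N(0,\cdot)=\lim_{N,M,c\to\infty}W_{N,M,c}(0,\cdot).$$

(b) *For small $\varepsilon$, $\sup_D|I^\varepsilon-I|\le C\theta(\varepsilon)$. Hence (1.3) and (1.5) hold, and the error is $O(\varepsilon^{1/3})$ if $b$ is Lipschitz in $x$, uniformly in $y$.*

*Proof.* By Theorem 4.1, for each small $\varepsilon$ and all sufficiently fine games,

$$\sup_{x\in D}|I^\varepsilon(x)-V(0,x)|\le C\theta(\varepsilon). \tag{4.1}$$

The function $I^\varepsilon$ does not depend on the game. So the values $V(0,\cdot)$ of any two sufficiently fine games differ by at most $2C\theta(\varepsilon)$. Since $\theta(\varepsilon)\to0$, Cauchy's criterion gives a uniform limit $I$, which is bounded by (2.3). This proves (a). Letting $\eta\to0$ in (4.1), with $\varepsilon$ fixed, proves (b). ∎

In [FT, (3.16)] the function $I$ is introduced as an iterated limit of $W_{N,M,c}$. First $N\to\infty$, with $c$ sufficiently large depending on $M$, and then $M\to\infty$. The joint limit in (a) shows that this is our $I$, even if the inner limit is read as an upper or a lower limit. Thus Theorem 4.2 contains both Theorem 4.1 and Theorem 4.2 of [FT].

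**Concluding remarks.** Part (b) of Theorem 4.1 holds for all progressively measurable controls, while part (a) uses a feedback law. So Theorem 4.2 is unchanged if the infimum in (1.2) is taken over all controls.

The law (3.3) is explicit once the finite game is solved. Since the differences $f^-_\nu-f^-_{\nu'}$ are affine in $(t,x)$, it is constant on each of finitely many convex polyhedral cells.

The exponent $1/3$ comes from balancing the boundary layer, of width $\rho$, against the Itô correction, of size $\varepsilon/\rho^2$. We do not claim that it is optimal.
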